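# Minimax Limits of Off-Policy Evaluation for Averages of Sequentially Learned Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

*On-policy off-policy evaluation* (OPOPE) asks for the average value of policies that are learned, one per round, from the log used to evaluate them. This average is the value of one mixture policy, yet the estimator of Kato, Abe, Ariu and Yasui (2020) pays for the importance weights of every iterate. We determine how much of this cost can be removed, in the worst case over learners, for $T$ i.i.d. records with rewards in $[-1,1]$ and uniform logging over $K$ actions.

Suppose that the importance weight of the mixture has second moment at most $V$. For fixed $K$, we find the exact limit of $T$ times the minimax mean squared error. It equals $1+2\sqrt{(K-1)(V-1)/3}$ when $V-1\le (K-1)/3$. The corresponding constant is $V$ for a policy fixed in advance, and at least $K$ for the existing estimator when $V>1$. For all $2\le V\le\min\{K,T\}$, the minimax error has order $\min\{\sqrt{KV}/T,(V/T)^{2/3}\}$. If the weight of the mixture is bounded by $V$, the order is $(V/T)\log(e\min\{K,T\}/V)$. The lower bounds cover all estimators, including biased ones that know the learner.

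## 1 Introduction

*Off-policy evaluation* (OPE) is well understood when the target policy is chosen independently of the log. In applications, the target is often trained on that log. Kato et al. (2020) classify the situations in which evaluation remains valid. One of them, OPOPE, needs no held-out data: a learner outputs $\pi_t$ from the first $t-1$ records, and the target is the average value of $\pi_1,\dots,\pi_T$. Their *AP estimator* scores each $\pi_t$ on record $t$. Their Theorem 2 proves its asymptotic normality when $\pi_t$ converges to a fixed limit.

The OPOPE target is also the value of the mixture $\bar\pi=T^{-1}\sum_t\pi_t$. Mixtures are the usual output of best-response methods for constrained learning, whose iterates need not converge (Agarwal et al., 2018; Le et al., 2019). Every iterate may then be far from the logging policy although the mixture is close to it. An independent log would evaluate such a mixture much more accurately than the AP estimator does. We ask whether the training log can do equally well.

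It can recover only part of the difference. Under uniform logging and bounded rewards, this paper makes three contributions:

(i) the exact asymptotic minimax constant under a second-moment bound on the weight of the mixture;

(ii) finite-sample minimax rates, up to absolute constants, under a second-moment bound and under a uniform bound;

(iii) explicit estimators attaining these limits, with error bounds that also hold for nonuniform logging.

Sections 2 and 3 give the setting and review earlier work. Section 4 states the minimax results, and Section 5 presents the estimators. The proofs are in the appendices.

## 2 Problem Setting

### 2.1 Data-Generating Process

The log $\mathcal S_T=\{(X_t,A_t,Y_t)\}_{t=1}^T$ consists of i.i.d. draws from $p(x)\pi^{\mathrm b}(a\mid x)p(y\mid a,x)$. Actions lie in $\{1,\dots,K\}$ with $K\ge2$. The behavior probability $\pi^{\mathrm b}$ is known and positive, and $|Y_t|\le1$. Write $f^*(a,x)=\mathbb E[Y_t\mid A_t=a,X_t=x]$.

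### 2.2 Value of a Learned Mixture

A *learner* $\lambda$ is a sequence of maps $\mathcal S_{t-1}\mapsto\pi_t(\cdot\mid\cdot)$ for $t=1,\dots,T$. It may depend on $T$. In the terminology of Kato et al. (2020), $\lambda$ is the evaluation policy and the $\pi_t$ are evaluation probabilities. With $R(\pi)=\int\sum_a\pi(a\mid x)f^*(a,x)\,p(dx)$, the target is the random variable
$$\theta_T=\frac1T\sum_{t=1}^TR(\pi_t)=R(\bar\pi).$$

Let $w_t=\pi_t/\pi^{\mathrm b}$ and $\bar w=\bar\pi/\pi^{\mathrm b}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(p\,\pi^{\mathrm b})$. We consider two alternative overlap assumptions on the mixture.

**Assumption 1.** $\mathbb E\|\bar w\|^2\le V$.

**Assumption 2.** $\sup_{a,x}\bar w(a,x)\le V$ almost surely.

Since $\bar w\ge0$ and $\langle\bar w,1\rangle=1$, Assumption 2 implies Assumption 1. For $\pi^{\mathrm b}\equiv1/K$, define the minimax mean squared error (MSE)
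$$\mathfrak M_2(K,T,V)=\sup_{p,\lambda}\ \inf_{\widehat R}\ \sup_{p(y\mid a,x)}\ \mathbb E(\widehat R-\theta_T)^2 .$$
The outer supremum is over finitely supported covariate laws and learners. The inner supremum is over reward laws under which Assumption 1 holds. Define $\mathfrak M_\infty$ in the same way with Assumption 2.

In this definition, the estimator may know $p$ and $\lambda$. Our estimators use only the log, the realized weights and one tuning parameter. The results therefore also hold if $p$ and $\lambda$ are unknown.

**Notations:** We write $a\asymp b$ if $a/b$ lies between two positive absolute constants, and $x_+=\max\{x,0\}$. Note that $R(\pi_t)=\langle w_t,f^*\rangle$ and $\|w_t-1\|^2=\|w_t\|^2-1$.

## 3 Preliminaries of OPOPE

For a target fixed in advance, inverse probability weighting (IPW) has MSE at most $V/T$ under Assumption 1. Minimax theory for fixed targets is developed by Li et al. (2014), Wang et al. (2017) and Ma et al. (2021). Their lower bounds cannot exceed $V/T$ in our setting.

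For learned targets, the AP estimator is
$$\widehat R^{\mathrm{AP}}=\frac1T\sum_{t=1}^T\Big\{w_t(A_t,X_t)\big(Y_t-\hat f_{t-1}(A_t,X_t)\big)+\sum_a\pi_t(a\mid X_t)\hat f_{t-1}(a,X_t)\Big\},$$
where $\hat f_{t-1}$ is a bounded regression estimate built from $\mathcal S_{t-1}$. It is an off-policy form of progressive validation (Blum et al., 1999). Dudík et al. (2012) give a deviation bound for a progressive validation mixture, and Waudby-Smith et al. (2022) give confidence sequences for running averages of policy values. These methods also score each iterate on its own rounds, so their errors are governed by the individual weights $w_t$.

**Remark 1 (Cost of the AP estimator).** Let $\pi^{\mathrm b}\equiv1/K$, let the learner cycle through the $K$ constant actions, and let the rewards be independent fair signs. Then $\bar w\le1+K/T$. However, each summand of $\widehat R^{\mathrm{AP}}$ has conditional variance at least $\|w_t\|^2=K$. The MSE is therefore at least $K/T$ for every choice of $\hat f$.

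The closest method to ours is the cram estimator of Jia, Imai and Li (2024). It evaluates each policy update on all later records, and we borrow this idea. Their theory concerns the last iterate and assumes updates of size $o(t^{-1-\delta})$. Running averages of a general learner can move by order $1/t$.

Our lower bounds also use two existing ideas. Elder (2016) and Gastpar et al. (2024) use parity functions to create data-dependent quantities that remain uncertain given the data. Estimation of the mean of a selected population is a classical problem (Sackrowitz and Samuel-Cahn, 1986; Cohen and Sackrowitz, 1989). To our knowledge, the minimax risk of OPOPE under overlap of the mixture has not been determined before.

## 4 Minimax Risk Based on the Type of Overlap

For $\alpha>0$ and $0\le\chi\le\alpha$, define
$$\Phi(\alpha,\chi)=\begin{cases}2\sqrt{\alpha\chi/3},&\chi\le\alpha/3,\\[3pt] \alpha-\dfrac{3(\alpha-\chi)^2}{4\alpha},&\chi\ge\alpha/3.\end{cases}$$

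**(a) Fixed number of actions.** The first result is the efficiency bound for OPOPE under Assumption 1.

**Theorem 1.** *For every fixed $K\ge2$ and $V\in[1,K]$,*
$$\lim_{T\to\infty}T\,\mathfrak M_2(K,T,V)=1+\Phi(K-1,V-1).$$

The proof is in Appendix C. For $1<V<K$, the limit is strictly between $V$ and $K$. Thus the AP estimator can be improved, but the accuracy of an independent log cannot be reached. For fixed $V>1$, both gaps are factors of order $\sqrt K$. The table gives the constants for $K=80$, the number of actions in the e-commerce data studied by Kato et al. (2020).

| $V$ | 2 | 5 | 10 | 40 | 80 |
|---|---|---|---|---|---|
| IPW on an independent log | 2 | 5 | 10 | 40 | 80 |
| Minimax OPOPE | 11.3 | 21.5 | 31.8 | 64.8 | 80 |
| AP estimator (at least) | 80 | 80 | 80 | 80 | 80 |

The learner in the lower bound is a random local search. At prescribed times, it considers several mutations of its current policy and moves to the one with the largest IPW estimate.

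**(b) Arbitrary number of actions.** The second result is nonasymptotic and lets $K$ grow with $T$.

**Theorem 2.** *For all $K$, $T$ and $V$ with $2\le V\le\min\{K,T\}$,*
$$\mathfrak M_2(K,T,V)\asymp\min\Big\{\frac{\sqrt{KV}}{T},\Big(\frac VT\Big)^{2/3}\Big\},\qquad \mathfrak M_\infty(K,T,V)\asymp\frac VT\log\frac{e\min\{K,T\}}{V}.$$

The proof is in Appendix D. For example, take $V=2$ and $K\ge T$. An independent log gives root MSE at most $\sqrt{2/T}$. On the training log, the minimax root MSE has order $T^{-1/3}$ under Assumption 1 and $\sqrt{(\log T)/T}$ under Assumption 2. Hence even bounded weights for the evaluated mixture do not ensure a root-$T$ rate uniformly in $K$.

**Remark 2 (Converging learners).** These results are consistent with Theorem 2 of Kato et al. (2020), which fixes one converging learner and lets $T\to\infty$. Our hard learners depend on $T$. Requiring convergence without a rate would not change either minimax risk, because any learner can be continued with $\pi_t=\pi^{\mathrm b}$ after round $T$.

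## 5 Estimators Attaining the Minimax Risk

In this section, $\pi^{\mathrm b}$ and the covariate space are arbitrary. Let $C\ge V$ be a uniform bound on all $w_t$. Under uniform logging, $C=K$ is always valid. Both estimators have the form
$$\widehat R=\frac1T\sum_{t=1}^Tg_t(A_t,X_t)Y_t,\tag{1}$$
where $g_t$ is determined by $\mathcal S_{t-1}$.

### 5.1 (I) Ramp Estimator

Choose an integer $h\ge1$, possibly larger than $T$, and put $\beta=T/h$. Define
$$r_\beta(s)=\big(1-\beta(1-s)\big)_+,\qquad r_t=r_\beta(t/T),\qquad D_t=\sum_{i\le t}(w_i-1).$$
The ramp estimator uses
$$g_t=1+r_tD_t-r_{t-1}D_{t-1}.$$
It evaluates a fraction $r_t$ of $\pi_t-\pi^{\mathrm b}$ on record $t$. It spreads the rest evenly over those later records that lie in the last $h$ rounds. Differences between iterates can then cancel before they are multiplied by a noisy reward.

**Proposition 1.** *Under Assumption 1, the ramp estimator satisfies $\mathbb E(\widehat R-\theta_T)=0$ and*
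$$T\,\mathbb E(\widehat R-\theta_T)^2\le1+(C-1)\int_0^1r_\beta(s)^2\,ds+\beta(V-1).$$
*For $C>1$, the infimum of the right-hand side over $\beta>0$ is $1+\Phi(C-1,V-1)$.*

As $h\to\infty$, the ramp estimator becomes the AP estimator with $\hat f=0$.

### 5.2 (II) Spreading Estimator

For an integer $0\le\ell\le T$, the spreading estimator uses
$$g_t=\sum_{i\le\min\{t,\,T-\ell\}}\frac{w_i}{T-i+1}.$$
It discards the last $\ell$ iterates and evaluates every other iterate on all records that it has not seen. For $\ell=0$, this is the cram rule applied to the partial sums $T^{-1}\sum_{i\le t}\pi_i$. It is also the average-rate rule of energy-minimizing scheduling (Yao et al., 1995).

**Proposition 2.** *The MSE of the spreading estimator satisfies the following bounds. The last two require $V\le T$ but need no bound $C$.*

| Assumption | $\ell$ | Upper bound on the MSE |
|---|---|---|
| 1 | $0$ | $(V+2\sqrt{CV})/T$ |
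| 2 | $0$ | $(V/T)\,(2+\log(C/V))$ |
| 1 | $\lfloor(VT^2)^{1/3}\rfloor$ | $4(V/T)^{2/3}$ |
| 2 | $\lfloor\sqrt{VT}\rfloor$ | $(V/T)\,(4+\log(T/V))$ |

The choice $\ell=0$ requires no knowledge of $V$ or $C$. Both propositions are proved in Appendix B.

## 6 Conclusion

For uniform logging and bounded rewards, we determined how far the AP estimator can be improved when the learned mixture has good overlap. Reusing later records reduces its worst-case MSE by an unbounded factor. For a worst-case learner, no other use of the log improves the resulting rates, or the asymptotic constant under Assumption 1. We have not determined the exact constant under Assumption 2, or whether the constant in Theorem 1 can be attained without knowing $V$.

## References

- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.
- Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*.
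- Cohen, A. and Sackrowitz, H. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters*, 8.
- Dudík, M., Erhan, D., Langford, J., and Li, L. (2012). Sample-efficient nonstationary policy evaluation for contextual bandits. arXiv:1210.4862.
- Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
- Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. *ICLR*.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.
- Jia, Z., Imai, K., and Li, M. L. (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.
- Kato, M., Abe, K., Ariu, K., and Yasui, S. (2020). A practical guide of off-policy evaluation for bandit problems. arXiv:2010.12470.
- Le, H., Voloshin, C., and Yue, Y. (2019). Batch policy learning under constraints. *ICML*.
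- Li, L., Munos, R., and Szepesvári, C. (2014). On minimax optimal offline policy evaluation. arXiv:1409.3653.
- Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
- Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: A Bayes and minimax approach. *IMS Lecture Notes–Monograph Series*, 8.
- Wang, Y.-X., Agarwal, A., and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N., and Mineiro, P. (2022). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.
- Yao, F., Demers, A., and Shenker, S. (1995). A scheduling model for reduced CPU energy. *FOCS*.

## Appendix A. Preliminaries

### A.1 Mathematical Tools

For any prior on reward laws, the worst-case MSE of any estimator is at least the Bayes risk $\mathbb E\operatorname{Var}(\theta_T\mid\mathcal S_T)$. This holds even though $\theta_T$ depends on the data, because the conditional mean minimizes squared error.

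We use the following case of the van Trees inequality (Gill and Levit, 1995). Let $\eta$ have an absolutely continuous density $\psi$ on $[-L,L]$ that vanishes at the endpoints. Let $\mathcal I(\psi)=\int(\psi')^2/\psi$ be finite. If $Z\mid\eta\sim\mathcal N(s\eta,s)$, then
$$\mathbb E\operatorname{Var}(\eta\mid Z)\ge\frac1{s+\mathcal I(\psi)}.\tag{2}$$
From now on, $\psi(\eta)=L^{-1}\cos^2(\pi\eta/(2L))$, for which $\mathcal I(\psi)=\pi^2/L^2$.

### A.2 Posterior Variance of a Selected Mean

For a density $\mu$ on $[-L,L]$, let $\sigma_\mu^2(z)$ be the variance of the density proportional to $\mu(\eta)e^{\eta z-\eta^2/2}$. This function is bounded and continuous.

**Lemma 1.** *Fix $t\in(0,1)$, $L>0$ and $\varepsilon\in(0,1)$. There are an integer $d$ and a density $\mu$ on $[-L,L]$ with the following property. Let $\eta_1,\dots,\eta_d$ be i.i.d. from $\mu$. Let $Z_i(s)=s\eta_i+B_i(s)$ for independent standard Brownian motions $B_i$, and let $I=\arg\max_iZ_i(t)$. Then*
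$$\mathbb E\,\sigma_\mu^2(Z_I(1))\ge\frac{1-\varepsilon}{1-t+150/L^2}.$$

*Proof.* For a large number $x$, take $\mu(\eta)\propto\psi(\eta)e^{-x\eta+t\eta^2/2}$. Given $Z_i(t)=z$, the density of $\eta_i$ is $\psi_{z-x}$, where $\psi_y(\eta)\propto\psi(\eta)e^{y\eta}$. Put $\delta=1/L$. For $|y|\le\delta$, we have $\psi_y\le e^2\psi$, so
$$\mathcal I(\psi_y)=\int(\psi'/\psi+y)^2\psi_y\le\frac{2e^2\pi^2+2}{L^2}\le\frac{150}{L^2}.\tag{3}$$

We next choose $d$ so that the maximum falls within $\delta$ of $x$. Let $\varphi$ and $\bar F$ be the density and survival function of $Z_i(t)$, and put $\kappa=(x-\delta)/t-L$. For $z\ge x-\delta$,
$$(\log\varphi)'(z)=\mathbb E[\eta_i\mid Z_i(t)=z]-z/t\le-\kappa .$$
Hence $\bar F(z+\delta)\le e^{-\kappa\delta}\bar F(z)$ for these $z$. With $d=\lceil1/\bar F(x)\rceil$,
$$\mathbb P(Z_I(t)>x+\delta)\le2e^{-\kappa\delta},\qquad \mathbb P(Z_I(t)<x-\delta)\le e^{-d\bar F(x-\delta)}\le\exp(-e^{\kappa\delta}).$$
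Take $x$ large enough that these bounds sum to at most $\varepsilon$.

Now condition on $Z_1(t),\dots,Z_d(t)$. The index $I$ is fixed, and $\eta_I$ has density $\psi_{Z_I(t)-x}$. Given $\eta_I$, the increment $Z_I(1)-Z_I(t)$ has law $\mathcal N((1-t)\eta_I,1-t)$. After observing it, the posterior variance is $\sigma_\mu^2(Z_I(1))$. Apply (2) and (3) on the event $|Z_I(t)-x|\le\delta$. ∎

## Appendix B. Proofs of Propositions 1 and 2

The variables $g_t(A_t,X_t)Y_t-\langle g_t,f^*\rangle$ are martingale differences with conditional variances at most $\|g_t\|^2$. Writing $\bar g=T^{-1}\sum_tg_t$, every estimator of the form (1) therefore satisfies
$$\mathbb E\big(\widehat R-\langle\bar g,f^*\rangle\big)=0,\qquad \mathbb E\big(\widehat R-\langle\bar g,f^*\rangle\big)^2\le\frac1{T^2}\sum_t\mathbb E\|g_t\|^2.\tag{4}$$

### Proof of Proposition 1

Since $r_T=1$ and $D_0=0$, we have $\bar g=\bar w$, so $\langle\bar g,f^*\rangle=\theta_T$. Each $D_t$ is orthogonal to $1$. Expanding the squares gives
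$$\|g_t\|^2=1+r_tr_{t-1}\|w_t-1\|^2+(r_t-r_{t-1})\big(r_t\|D_t\|^2-r_{t-1}\|D_{t-1}\|^2\big).$$
Let $t_*=(T-h)_+$. The difference $r_t-r_{t-1}$ is $0$ for $t\le t_*$ and $1/h$ for $t>t_*$. Also $r_{t_*}\|D_{t_*}\|^2=0$. The last term thus telescopes to $\|D_T\|^2/h$, and
$$\frac1T\sum_t\|g_t\|^2=1+\frac1T\sum_tr_tr_{t-1}\|w_t-1\|^2+\beta\|\bar w-1\|^2 .$$
We have $\|w_t-1\|^2\le C-1$ and $\mathbb E\|\bar w-1\|^2\le V-1$. The function $r_\beta$ is linear on each interval $[(t-1)/T,t/T]$. Its mean square there is $(r_t^2+r_tr_{t-1}+r_{t-1}^2)/3\ge r_tr_{t-1}$. The stated bound follows from (4).

Finally, $\int_0^1r_\beta^2$ equals $1-\beta+\beta^2/3$ for $\beta\le1$ and $1/(3\beta)$ for $\beta\ge1$. The convex function $\beta\mapsto\alpha\int_0^1r_\beta^2+\beta\chi$ is minimized at
$$\beta=\sqrt{\frac{\alpha}{3\chi}}\quad\text{if }0<\chi\le\frac\alpha3,\qquad \beta=\frac{3(\alpha-\chi)}{2\alpha}\quad\text{if }\frac\alpha3\le\chi<\alpha.\tag{5}$$
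Its minimum is $\Phi(\alpha,\chi)$. For $\chi=0$ and $\chi=\alpha$, let $\beta\to\infty$ and $\beta\to0$, respectively. ∎

### Proof of Proposition 2

If $\ell=T$, then $V=T$ and $\widehat R=0$, so the bounds are immediate. Assume $\ell<T$. Put $n_i=T-i+1$ and $W_n=\sum_{i:\,\ell<n_i\le n}w_i$. Two retained iterates $i$ and $i'$ appear together in $\min\{n_i,n_{i'}\}$ of the functions $g_t$. Using $1/k=1/T+\sum_{n=k}^{T-1}1/(n(n+1))$, we obtain
$$\sum_t\|g_t\|^2=\sum_{i,i'\le T-\ell}\frac{\langle w_i,w_{i'}\rangle}{\max\{n_i,n_{i'}\}}=\frac{\|W_T\|^2}{T}+\sum_{n=\ell+1}^{T-1}\frac{\|W_n\|^2}{n(n+1)}.\tag{6}$$

Now $0\le W_n\le\min\{nC,T\bar w\}$ and $\langle W_n,1\rangle\le n$. Consequently:

- $\|W_n\|^2\le Cn^2$;
- $\mathbb E\|W_n\|^2\le T^2V$ under Assumption 1;
- $\|W_n\|^2\le TVn$ under Assumption 2.

Suppose first that $\ell=0$, so that $\bar g=\bar w$. Under Assumption 1, split the last sum in (6) at $n_0=\lfloor T\sqrt{V/C}\rfloor$. The expectation of (6) is at most
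$$TV+Cn_0+\frac{T^2V}{n_0+1}\le T\big(V+2\sqrt{CV}\big).$$
Under Assumption 2, it is at most
$$TV+\int_0^T\min\{C,TV/y\}\,dy=TV\big(2+\log(C/V)\big).$$
The first two bounds follow from (4).

For general $\ell$, we have $|\langle\bar g,f^*\rangle-\theta_T|\le\ell/T$. The expectation of (6) is at most $T^2V/(\ell+1)$ under Assumption 1. It is at most $TV(1+\log(T/(\ell+1)))$ under Assumption 2. By (4), the respective MSEs are at most
$$\frac{2\ell^2}{T^2}+\frac{2V}{\ell+1}\qquad\text{and}\qquad\frac{2\ell^2}{T^2}+\frac{2V}{T}\Big(1+\log\frac T{\ell+1}\Big).$$
Substituting the stated values of $\ell$ gives the last two bounds. ∎

## Appendix C. Proof of Theorem 1

For the upper bound, apply Proposition 1 with $C=K$ and $h=\lceil T/\beta\rceil$. Let $T\to\infty$, and then minimize over $\beta$.

For the lower bound, put $\alpha=K-1$ and first assume $V>1$. Fix numbers
$$0<t_1<\dots<t_m<t_{m+1}=1,\qquad 0=\gamma_0<\gamma_1<\dots<\gamma_m,$$
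which will be chosen in Step 4. Fix $L$ and $\varepsilon$, and let $(d_j,\mu_j)$ be given by Lemma 1 with $t=t_j$. None of these objects depends on $T$.

### Step 1: A Tree of Candidate Policies

Take a tree of depth $m$ with root $o$, in which each node of depth $j-1$ has $d_j$ children. For each node $\nu$ of depth $j\ge1$, the covariate contains two coordinates:

- $U_\nu$, uniform on the actions;
- $G_\nu$, Bernoulli with mean $\gamma_{j-1}/\gamma_j$.

All coordinates are independent. Write $\nu^-$ for the parent of $\nu$. Define the action $a_\nu(x)$ to be $a_{\nu^-}(x)$ if $G_\nu=1$, and $U_\nu$ otherwise. At depth one, $G_\nu=0$, so this is well defined.

Let $v_\nu(a,x)=K\mathbf 1[a=a_\nu(x)]-1$ and $v_o=0$. Then $\|v_\nu\|^2=\alpha$ for $\nu\ne o$. For $\nu$ of depth $j$, averaging $\gamma_jv_\nu$ over $(U_\nu,G_\nu)$ gives $\gamma_{j-1}v_{\nu^-}$. Therefore
$$\xi_\nu=\frac{\gamma_jv_\nu-\gamma_{j-1}v_{\nu^-}}{s_j},\qquad s_j=\sqrt{\alpha(\gamma_j^2-\gamma_{j-1}^2)},$$
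has norm one and averages to zero over $(U_\nu,G_\nu)$. Put $\xi_o=1$.

These functions are orthonormal. Indeed, of any two distinct nodes, one, say $\nu$, is not an ancestor of the other, $\nu'$. Then $\xi_{\nu'}$ does not depend on $(U_\nu,G_\nu)$, and averaging over that pair gives $\langle\xi_\nu,\xi_{\nu'}\rangle=0$.

### Step 2: The Learner

Let $n_j=\lfloor t_jT\rfloor$ and $\nu_0=o$. The learner outputs $\pi^{\mathrm b}$ through round $n_1$. After round $n_j$, it selects the child $\nu_j$ of $\nu_{j-1}$ with the largest IPW estimate on $\mathcal S_{n_j}$, breaking ties in a fixed order. It outputs the policy $a_{\nu_j}$ in rounds $n_j+1,\dots,n_{j+1}$.

Siblings share the function $v_{\nu^-}$. Hence $\nu_j$ is also the child that maximizes $Z^T_\nu(t_j)$, where
$$Z^T_\nu(s)=T^{-1/2}\sum_{i\le sT}\xi_\nu(A_i,X_i)Y_i .$$
Since $\gamma_jv_{\nu_j}=\sum_{i\le j}s_i\xi_{\nu_i}$, we have
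$$\bar w=1+\sum_{j=1}^mb_{j,T}\,\xi_{\nu_j},\qquad b_{j,T}=s_j\sum_{i=j}^m\frac{n_{i+1}-n_i}{T\gamma_i}\ \longrightarrow\ b_j=s_j\sum_{i=j}^m\frac{t_{i+1}-t_i}{\gamma_i}.$$
Thus $\|\bar w\|^2=1+\sum_jb_{j,T}^2$ on every data set. If $\sum_jb_j^2<V-1$, Assumption 1 holds for every reward law once $T$ is large.

### Step 3: The Bayes Risk

Draw independent parameters $\eta_o\sim\psi$ and $\eta_\nu\sim\mu_j$ for nodes of depth $j$. Let the rewards take values in $\{-1,1\}$, with conditional mean
$$f^*=T^{-1/2}\sum_\nu\eta_\nu\xi_\nu .$$
This is a valid mean for large $T$, because the tree is finite and all terms are bounded. By orthonormality,
$$\sqrt T\,\theta_T=\eta_o+\sum_jb_{j,T}\,\eta_{\nu_j}.$$

Up to a term free of $\eta$, the log-likelihood is
$$\sum_i\log\big(1+Y_if^*(A_i,X_i)\big)=\eta^\top Z^T(1)-\tfrac12\eta^\top\widehat\Sigma\eta+O(T^{-1/2}),$$
uniformly over the support of the prior. Here $\widehat\Sigma$ is the empirical Gram matrix of the $\xi_\nu$. Its law does not depend on $\eta$, and it converges in probability to the identity. The log-likelihood is therefore uniformly within some $\delta_T=o_{\mathbb P}(1)$ of $\eta^\top Z^T(1)-|\eta|^2/2$.

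The latter expression gives a product posterior. The true posterior density is at least $e^{-2\delta_T}$ times that product density. If probability measures satisfy $P\ge cQ$, then $\operatorname{Var}_P\ge c\operatorname{Var}_Q$, since a variance is a minimum of mean squared deviations. The selected path is a function of the data, so
$$T\operatorname{Var}(\theta_T\mid\mathcal S_T)\ge e^{-2\delta_T}\Big\{\sigma_\psi^2\big(Z_o^T(1)\big)+\sum_jb_{j,T}^2\,\sigma_{\mu_j}^2\big(Z^T_{\nu_j}(1)\big)\Big\}.\tag{7}$$

Given $\eta$, the vectors $(\xi_\nu(A_i,X_i)Y_i)_\nu$ are bounded and i.i.d. They have mean $\eta/\sqrt T$ and identity second-moment matrix. By the central limit theorem, the variables $Z^T_\nu(t_j)$, $j\le m+1$, converge jointly to $t_j\eta_\nu+B_\nu(t_j)$ for independent Brownian motions $B_\nu$. By dominated convergence, this also holds after averaging over the prior.

Ties have probability zero in the limit, and the functions $\sigma^2$ are bounded and continuous. The expectation of the right-hand side of (7) thus converges to its Gaussian counterpart. In the Gaussian model, $\nu_{j-1}$ is independent of all processes at depth $j$. Apply Lemma 1 to its children, and apply (2) to the root. If $\sum_jb_j^2<V-1$, we obtain
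$$\liminf_{T\to\infty}T\,\mathfrak M_2\ge\frac1{1+\pi^2/L^2}+\sum_j\frac{(1-\varepsilon)b_j^2}{1-t_j+150/L^2}.$$
The $b_j$ do not depend on $L$ or $\varepsilon$. Letting $L\to\infty$ and $\varepsilon\to0$ yields
$$\liminf_{T\to\infty}T\,\mathfrak M_2\ge1+\sum_j\frac{b_j^2}{1-t_j}\qquad\text{whenever}\quad\sum_jb_j^2<V-1.\tag{8}$$

### Step 4: Choice of the Mutation Schedule

Fix $0<\chi<V-1$, and choose $\beta$ by (5). Put
$$t_0=(1-1/\beta)_+,\qquad t_j=t_0+\frac{j(1-t_0)}{m+1}.$$
Let $y_0=0$ and $y_j=r_\beta(t_j)$ for $1\le j\le m+1$. Set $\gamma_j=y_jy_{j+1}$. Since $y_{i+1}-y_i=\beta(t_{i+1}-t_i)$ for $i\ge1$,
$$\sum_{i=j}^m\frac{t_{i+1}-t_i}{\gamma_i}=\frac1\beta\Big(\frac1{y_j}-1\Big)=\frac{1-t_j}{y_j}.$$
Hence $b_j^2=\alpha(1-t_j)^2(y_{j+1}^2-y_{j-1}^2)$.

As $m\to\infty$, we have $b_1^2\to\alpha r_\beta(0)^2$, and the terms with $j\ge2$ form Riemann–Stieltjes sums. Therefore
$$\sum_jb_j^2\to\alpha\Big\{r_\beta(0)^2+2\int_0^1(1-t)^2\,d(r_\beta^2)\Big\}=\begin{cases}\alpha/(3\beta^2),&\beta\ge1,\\ \alpha(1-2\beta/3),&\beta\le1,\end{cases}$$
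$$\sum_j\frac{b_j^2}{1-t_j}\to\alpha\Big\{r_\beta(0)^2+2\int_0^1(1-t)\,d(r_\beta^2)\Big\}=\begin{cases}2\alpha/(3\beta),&\beta\ge1,\\ \alpha(1-\beta^2/3),&\beta\le1.\end{cases}$$
By (5), the first limit is $\chi$ and the second is $\Phi(\alpha,\chi)$.

### Conclusion

For large $m$, the condition in (8) holds. Let $m\to\infty$, and then let $\chi\uparrow V-1$. Continuity of $\Phi$ gives the lower bound for $V>1$. For $V=1$, take $\pi_t\equiv\pi^{\mathrm b}$ and apply Step 3 to the root alone. ∎

## Appendix D. Proof of Theorem 2

The upper bounds follow from Proposition 2 with $C=K$. Both lower bounds come from the following construction.

**Lemma 2.** *Let $I_1,\dots,I_m$ be disjoint nonempty intervals of rounds. Suppose that $I_j$ has length $\ell_j$ and lies within the last $2\ell_j$ rounds, and put $u_j=\ell_j/T$. Let $q_1,\dots,q_m$ be positive multiples of $1/K$ with $\sum_jq_j/\sqrt{u_j}\le1/6$. Under uniform logging, there are a finitely supported covariate law, a learner and a prior on reward laws such that, on every data set,*
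$$\bar w\le\max\Big\{\frac32,\ \max_j\frac{u_j}{q_j}\Big\},\qquad\|\bar w\|^2\le\frac32+\sum_j\frac{u_j^2}{q_j},$$
*and*
$$\mathbb E\operatorname{Var}(\theta_T\mid\mathcal S_T)\ge\frac1{1000}\sum_j\frac{u_j^2}{\lceil4\ell_jq_j\rceil}.$$

Steps 1–3 prove the lemma, and Step 4 applies it.

### Step 1: Cells and Rewards

Let $n_j$ be the number of rounds before $I_j$. Put $k_j=\lceil u_j^{-1/2}\rceil$ and $J_j=\lceil4\ell_jq_j\rceil$. For each stage $j$, reserve $k_j$ groups of $Kq_j$ actions, with all groups disjoint across all stages. This is possible because $\sum_jk_jq_j\le1/3$. At least $2K/3$ actions remain. Call them *null*, and give them reward zero.

Define
$$\mathcal W_j=\big\{n\in\mathbb Z_{\ge0}:\ |n-n_jq_j/J_j|\le u_j^{-1/2}\big\}.$$
Then $1\le|\mathcal W_j|\le3u_j^{-1/2}$. The covariate is $(H_1,\dots,H_m,z)$, with independent coordinates. Here $H_j$ is uniform on $\{1,\dots,J_j\}$, and $z$ is uniform on $\mathbb F_2^{D}$ with $D=1+\max_j\max\mathcal W_j$.

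A *cell* $c=(j,i,g)$ consists of the covariate–action pairs with $H_j=i$ and action in group $g$ of stage $j$. The cells are disjoint. A cell of stage $j$ has probability $q_j/J_j\le1/(4\ell_j)$.

For each cell, independently draw a dimension $d_c$ with $d_c-1$ uniform on $\mathcal W_j$. The dimensions are known to the learner and the estimator, and we fix them at the end of Step 3. The prior draws independent secrets $s_c$, each uniform among the vectors supported on the first $d_c$ coordinates. The reward in cell $c$ is $(-1)^{s_c\cdot z}$.

### Step 2: The Learner

Consider the vectors $z$ observed in a cell $c$ of stage $j$ during the first $n_j$ rounds, truncated to their first $d_c$ coordinates. Call $c$ *ambiguous* if these vectors have rank $d_c-1$. Exactly two secrets are then consistent with the observed rewards. Let $\hat s_c$ be the lexicographically smaller one, so that the other is nonzero. On data that are impossible under the prior, put $\hat s_c=0$.

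For each pair $(j,i)$, *select* the first ambiguous cell $(j,i,g)$, if there is one. During $I_j$, the learner acts as follows at a covariate with $H_j=i$. If $(j,i)$ has a selected cell $c$ and $\hat s_c\cdot z=0$, it is uniform on the action group of $c$. In all other cases, and in rounds outside the intervals, it is uniform on the null actions. These outputs depend only on past records.

The weight $\bar w$ is at most $3/2$ on null actions. It equals $(u_j/q_j)\mathbf 1[\hat s_c\cdot z=0]$ on a selected cell of stage $j$, and it is zero elsewhere. The selected cells of stage $j$ have total probability at most $q_j$. Together with $\langle\bar w,1\rangle=1$, this proves both bounds on $\bar w$. Orthogonality of parity functions gives
$$\theta_T=\sum_j\ \sum_{c\text{ selected at stage }j}\frac{u_j}{2J_j}\big(\mathbf 1[s_c=0]+\mathbf 1[s_c=\hat s_c]\big).\tag{9}$$

### Step 3: The Bayes Risk

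Fix $(j,i)$. For each of its $k_j$ cells, let $N_c$ count the records in $c$ among the first $n_j$ rounds. This count is binomial with mean $n_jq_j/J_j\le1/(4u_j)$. Chebyshev's inequality gives $\mathbb P(N_c\notin\mathcal W_j)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $k_j/2$ of these counts lie in $\mathcal W_j$.

Condition on the cell memberships of the records. The ambiguity events of different cells are then independent. If $N_c\in\mathcal W_j$, we have $d_c=N_c+1$ with probability at least $\sqrt{u_j}/3$. Moreover, $d-1$ uniform vectors in $\mathbb F_2^d$ are linearly dependent with probability at most $\sum_{r=0}^{d-2}2^{r-d}<1/2$. Such a cell is therefore ambiguous with probability at least $\sqrt{u_j}/6$. Since $k_j\sqrt{u_j}\ge1$,
$$\mathbb P\big((j,i)\text{ has a selected cell}\big)\ge\tfrac12\big(1-e^{-1/12}\big).$$

At most $2\ell_j$ rounds remain after round $n_j$. Given the first $n_j$ records, the selected cell receives no further record with probability at least $1-2\ell_j/(4\ell_j)=1/2$. In that event, its secret has two equally likely values given the entire log. Its term in (9) is at least $u_j/(2J_j)$ for one value and zero for the other. The posterior variance of this term is at least $u_j^2/(16J_j^2)$.

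Given the log and the dimensions, the secrets are independent, because the likelihood factors over cells. The posterior variances in (9) therefore add. Averaged over the dimensions, the Bayes risk is at least
$$\sum_jJ_j\cdot\frac{1-e^{-1/12}}2\cdot\frac12\cdot\frac{u_j^2}{16J_j^2}\ge\frac1{1000}\sum_j\frac{u_j^2}{J_j}.$$
Some fixed choice of dimensions attains at least this average. This proves Lemma 2. ∎

### Step 4: Choice of the Parameters

Put $Q=\min\{K,T\}/V\ge1$.

**The case $Q\le2^{44}$.** Both claimed rates are then $\asymp V/T$, and a standard two-point argument suffices. Let the learner always be uniform on a fixed set of $\lceil K/V\rceil$ actions. Then $\bar w\le V$, and this set has logging probability at most $2/V$.

Compare two laws with rewards in $\{-1,1\}$. Under the first, all means are zero. Under the second, the means on this set are $\delta=\frac14\sqrt{V/T}$ and the others are zero. The Kullback–Leibler divergence of the second law of the log from the first is at most $2T\delta^2/V=1/8$. The total variation distance is thus at most $1/4$, while the targets differ by $\delta$. Le Cam's inequality bounds both minimax risks below by a constant times $V/T$.

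Assume from now on that $Q>2^{44}$.

**Lower bound on $\mathfrak M_2$.** Use one interval, consisting of the last $\ell$ rounds, with
$$N=\min\{K,(VT^2)^{1/3}\},\qquad q=\frac{\lceil K/N\rceil}{K}\in\Big[\frac1N,\frac2N\Big],\qquad\ell=\Big\lfloor\frac T2\sqrt{\frac VN}\Big\rfloor .$$
We have $N/V\ge Q^{2/3}$ and $T\sqrt{V/N}\ge N\ge2$. Hence $u=\ell/T$ satisfies
$$\tfrac14\sqrt{V/N}\le u\le\tfrac12\sqrt{V/N},$$
and $\ell\ge N/4$. It follows that $q/\sqrt u\le4N^{-3/4}\le1/6$, so Lemma 2 applies. Its learner satisfies $\|\bar w\|^2\le3/2+V/4\le V$.

Since $4\ell q\ge1$, we have $\lceil4\ell q\rceil\le8\ell q\le16\ell/N$. Therefore
$$1000\,\mathfrak M_2\ge\frac{uN}{16T}\ge\frac{\sqrt{VN}}{64T}=\frac1{64}\min\Big\{\frac{\sqrt{KV}}T,\Big(\frac VT\Big)^{2/3}\Big\}.$$

**Lower bound on $\mathfrak M_\infty$.** Put $u_*=\max\{V/K,\sqrt{V/T}\}$, so that $1/T\le u_*\le Q^{-1/2}$. Let $\ell_1,\dots,\ell_m$ be the powers of two in $[Tu_*,2^{-10}T]$. Their number satisfies
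$$m\ge\tfrac12\log_2Q-11\ge\tfrac14\log_2Q .$$
Take the disjoint intervals $I_j=\{T-2\ell_j+1,\dots,T-\ell_j\}$, and set
$$q_j=\frac{\lceil Ku_j/V\rceil}{K}\in\Big[\frac{u_j}V,\frac{2u_j}V\Big].$$
Since $V\ge2$,
$$\sum_j\frac{q_j}{\sqrt{u_j}}\le\sum_j\sqrt{u_j}\le\frac{2^{-5}}{1-2^{-1/2}}<\frac16 .$$
Lemma 2 applies, and its learner satisfies $\bar w\le V$. Also $\ell_jq_j\ge Tu_j^2/V\ge1$, so $\lceil4\ell_jq_j\rceil\le16Tu_j^2/V$. Each stage contributes at least $V/(16T)$ to the sum in Lemma 2. Hence
$$1000\,\mathfrak M_\infty\ge\frac{mV}{16T}\ge\frac{V\log_2Q}{64T}.$$
This completes the proof of Theorem 2. ∎
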